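# How fast and how precisely can a network learn? Strategic experimentation with observable effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bandit game of Wuggenig (2015), in which effort is divisible and reports of efforts and outcomes cross one link per period. We allow for every connected network and all equilibria in pure strategies. For priors below the single-agent cut-off, we determine exactly which pairs of final belief and rate of convergence occur in equilibrium. The frontier of this set is given by the largest eigenvalue of a matrix that discounts the round trip between any two agents. When periods are short, the same characterization holds at higher priors, for final beliefs that lie below the cut-off by a fixed margin. Every additional link improves the frontier. In these cases speed must be traded against accuracy among the equilibria of one network, but the complete network is best in both respects. For priors below the cut-off, large connected regular networks can approach first-best welfare if and only if their degree grows faster than $n/\log n$.

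Key Words: Strategic Experimentation, Networks, Gradualism, Spectral Radius

JEL codes: C73, D83, D85

*"Wisely and slow; they stumble that run fast."* William Shakespeare

## 1 Introduction

Some projects are too doubtful for any one person to pursue, although a group would gain from trying them. A laboratory may keep testing an unpromising compound because other laboratories are doing so and would stop if it stopped. Whether such an understanding holds depends on the channels of communication. They determine how soon a discovery is shared and how soon a lack of effort is noticed.

Wuggenig (2015) introduces such channels into the exponential bandit model of Keller, Rady and Cripps (2005) [KRC hereafter]. She compares the complete network, the ring and the star under Markovian strategies that treat symmetric positions alike. In her equilibria nobody experiments at a belief below the single-agent cut-off $p^a$. Slow communication can nevertheless raise total experimentation, because agents keep working while bad news is in transit. She concludes that network design involves a trade-off between speed and accuracy, and she leaves general networks and other equilibria open.

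We ask how fast and how precisely an arbitrary connected network can learn in this game. We keep pure strategies but let agents use everything that is reported to them. Accuracy is measured by the belief $q$ that is approached if no breakthrough occurs. Speed is measured by the geometric rate $\gamma$ at which it is approached. For both, lower values are better.

The answer depends on the network through a single function. Let $d_{ij}$ be the distance between agents $i$ and $j$, and let $\rho_g(\gamma)$ be the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries $\delta^{2d_{ij}-1}\gamma^{d_{ij}}$. Our main result, Proposition 4, concerns priors $p<p^a$. It states that $(q,\gamma)$ with $q<p$ is an equilibrium outcome if and only if

$$q\;\ge\; q_g(\gamma):=\frac{(1-\delta)|E_0|}{(1-\delta)(|E_0|+E_1)+\delta\pi E_1\,[1+\rho_g(\gamma)]}. \tag{1}$$

Here $\delta$ is the discount factor, $\pi$ the success probability of a good arm, and $E_0<0<E_1$ the expected payoffs of a bad and a good arm. The bound holds in every Nash equilibrium, and every pair that satisfies it is attained by a perfect Bayesian equilibrium. No limit in the parameters is taken. Proposition 5 extends the characterization to higher priors when periods are short and $q$ lies below the cut-off by a fixed margin.

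Below $p^a$ an agent works only because others would otherwise stop. There can thus be no last experiment, and effort has to taper off forever. News that $i$ has shirked takes $d_{ij}$ periods to reach $j$, and the results that $j$ then fails to produce would have taken another $d_{ij}$ periods to reach $i$. The threat is therefore discounted over the round trip. It is also weakened by the factor $\gamma^{d_{ij}}$, since effort declines while the news travels.

It follows that faster convergence costs accuracy within a network, while an additional link improves attainable accuracy at every rate. For a given number of links, the best frontier belongs to a network with a hub and nested neighborhoods. For priors below $p^a$ we also obtain welfare bounds that are asymptotically exact on symmetric networks.

The closest network papers find that connectivity discourages the production of information. In Board and Meyer-ter-Vehn (2024), agents see their neighbors' successes but not their efforts. Information falls with density and welfare is single-peaked. Manso and Pourbabaee (2026) show in a two-period model that exploration falls with connectivity. In our setting links also carry evidence of effort, and this accounts for the opposite effect.

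With complete observation, discrete time and indivisible effort, the single-agent cut-off remains a barrier under conclusive news, even without the Markov restriction (Heidhues, Rady and Strack, 2015; Hörner, Klein and Rady, 2022). In continuous time, KRC pass this barrier with equilibria in which roles switch infinitely often. Those equilibria are the closest precursor of ours.

Three further ideas are borrowed. That irreversible contributions can be sustained by never completing them is the gradualism of Marx and Matthews (2000) and Lockwood and Thomas (2002). That cooperation depends on how quickly a network spreads punishments is central to Wolitzky (2013) and Ali and Miller (2013). Elliott and Golub (2019) characterize Pareto efficiency in a static public goods economy by a largest eigenvalue, and our Proposition 1 is a version of their criterion. To our knowledge, the equilibrium frontier (1) is new.

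Section 2 presents the model and Section 3 two benchmarks. Sections 4 and 5 derive the frontier for pessimistic and optimistic priors. Section 6 compares networks and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The bandit

There are $n\ge2$ agents with discount factor $\delta\in(0,1)$. The state $\theta\in\{0,1\}$ is common to all, and $p\in(0,1)$ is the prior probability of $\theta=1$. In each period $t=1,2,\dots$ an agent puts effort $\phi\in[0,1]$ into the risky arm and the rest into a safe arm that pays zero. Her expected payoff in that period is $\phi E_\theta$, where $E_0<0<E_1$. Discounted payoffs are normalized by $1-\delta$.

If $\theta=1$, effort $\phi$ produces a breakthrough with probability $\phi\pi$, where $\pi\in(0,1)$ and draws are independent. If $\theta=0$, there are no breakthroughs. Outcomes carry no other information. An agent is *informed* once she knows of a breakthrough.

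### 2.2 Network and information structure

Agents are the nodes of a commonly known, connected, undirected network $g$ with distances $d_{ij}$, diameter $D$ and neighborhoods $N_i$. Verifiable reports are passed on automatically. The effort and outcome of agent $j$ in period $s$ are known to $i$ from the start of period $s+\ell_{ij}$, where $\ell_{ij}=\max\{d_{ij},1\}$. In period $t$, agent $i$ thus knows what happened in

$$C_i(t)=\{(j,s): s+\ell_{ij}\le t\}.$$

By the triangle inequality,

$$(j,s)\in C_i(t)\quad\Longrightarrow\quad C_j(s)\subset C_i(t). \tag{2}$$

Whoever observes an action also observes everything on which it was based.

**Example 1** Let agents 1, 2 and 3 form a line, and suppose that agent 1 shirks in period $t$. Agent 3 can react in period $t+2$. If she stops working, the first report that agent 1 misses from her is the one due at the start of period $t+4$.

### 2.3 Strategies and equilibrium concept

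Strategies are pure and may depend on the whole observed history. Necessary conditions are proved for Nash equilibrium. Existence is proved for perfect Bayesian equilibrium (PBE), with the following beliefs. After any history, an agent takes all efforts she has not observed to be those prescribed by the strategies. She updates on $\theta$ and on unobserved outcomes by Bayes' rule.

### 2.4 Speed and accuracy

The *path* $\phi=(\phi_i(t))$ of a strategy profile lists the efforts exerted if no breakthrough ever occurs. Define

$$S_i(t)=\prod_{(j,s)\in C_i(t)}(1-\pi\phi_j(s)),\qquad S(t)=\prod_{j}\prod_{s<t}(1-\pi\phi_j(s)).$$

We have $S(t)\le S_i(t)\le S(t-D+1)$, so these sequences decrease to a common limit $S_\infty$. This is the probability that a good arm is never discovered.

It is convenient to transform beliefs by the decreasing function

$$c(x)=\frac{(1-x)|E_0|}{xE_1},$$

and to write $c=c(p)$. The belief $p_i(t)$ of an uninformed agent satisfies $c(p_i(t))=c/S_i(t)$. It converges to the *final belief* $q$, given by $c(q)=c/S_\infty$, with $q=0$ if $S_\infty=0$. This is the measure of precision used by Wuggenig (2015).

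The *rate* of a path is

$$\gamma=\limsup_{t\to\infty}\Big(\sum_i\phi_i(t)\Big)^{1/t}\in[0,1].$$

If $q>0$, the distance of beliefs from $q$ is of the order of the effort not yet reported, so that also $\gamma=\limsup_t\,(p_i(t)-q)^{1/t}$. We call $(q,\gamma)$ the *outcome* of the path. Wuggenig measures speed by the time reports need to cross the network. That aspect enters below through the distances.

## 3 The Single Agent and the Planner

Payoffs depend on strategies only through the path.

**Lemma 1.** *If agent $i$ exerts full effort whenever she is informed, her expected payoff is $pE_1u_i(\phi)$, where*

$$u_i(\phi)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\big[1-S_i(t)+\phi_i(t)(S_i(t)-c)\big]. \tag{3}$$

Let $\beta=\delta\pi/(1-\delta)$. The single-agent cut-off $p^a$ is given by $c(p^a)=1+\beta$.

Let $M_g(\gamma)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\delta^{2d_{ij}-1}\gamma^{d_{ij}}$. Its largest eigenvalue $\rho_g(\gamma)$ is continuous and strictly increasing in $\gamma\ge0$. For $\gamma>0$ it has a strictly positive eigenvector, the Perron vector. Row sums show that $\rho_g(\gamma)\le(n-1)\gamma$ for $\gamma\le1$. Definition (1) can now be written as

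$$c(q_g(\gamma))=1+\beta+\beta\rho_g(\gamma). \tag{4}$$

Thus $q_g(0)=p^a$. Evaluated at $\gamma=1/\delta$, the same formula describes what a planner can achieve.

**Proposition 1.** *Some path gives every agent a strictly positive payoff if and only if $p>q_g(1/\delta)$.*

The planner's matrix has entries $\delta^{d_{ij}-1}$. She discounts only the one-way journey of a result.

## 4 Pessimistic Priors

Given a path $\phi$, let $\phi^{i,t}$ be the path obtained by deleting the efforts of each agent $j$, including $j=i$, from period $t+d_{ij}$ on. It results if $i$ stops in period $t$ and the others stop as soon as they can know of this. Put

$$G_i(t)=\frac{u_i(\phi)-u_i(\phi^{i,t})}{(1-\delta)\delta^{t-1}}.$$

**Proposition 2.** *Every Nash equilibrium path satisfies $G_i(t)\ge0$ for all $i$ and $t$. If $p\le p^a$, every path with this property is the path of a PBE.*

These constraints leave two ways in which experimentation can come to an end.

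**Proposition 3.** *For any prior, consider a Nash equilibrium with some experimentation and outcome $(q,\gamma)$.*

*(a) If effort is positive in infinitely many periods, then $q\ge q_g(\gamma)$.*

*(b) Otherwise, every agent who works in the last active period holds a belief of at least $p^a$, and $c(q)\le(1+\beta)(1-\pi)^{-nD}$.*

The equilibria in Wuggenig (2015) belong to case (b). There the final belief falls below $p^a$ only through experiments that the last experimenters have not yet seen, which is why delay can help. For pessimistic priors only case (a) is possible, and its bound is exact.

**Proposition 4.** *Let $p<p^a$. On every connected network, the outcomes of Nash equilibria with some experimentation are exactly the pairs*

$$\{(q,\gamma):\ 0<\gamma\le1,\ \ q_g(\gamma)\le q<p\}.$$

*Each of them is the outcome of a PBE in which efforts are proportional to the Perron vector of $M_g(\gamma)$ in every period of the path.*

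**Corollary 1.** *Let $p<p^a$ and $p^*_g=q_g(1)$. An equilibrium with experimentation exists if and only if $p>p^*_g$. In that case the lowest equilibrium probability of never discovering a good arm is*

$$\frac{c(p)}{1+\beta+\beta\rho_g(1)}.$$

The three cut-offs are ordered as $q_g(1/\delta)<p^*_g<p^a$. The belief $p^*_g$ is attained as a final belief, but never at a rate $\gamma<1$. In the equilibria of Proposition 4, central agents work most. In particular, the hub of a star works more than the periphery, whereas in the equilibrium on which Wuggenig focuses it works weakly less.

## 5 Optimistic Priors

Above $p^a$, the threat to stop forever is no longer credible. A temporary pause can take its place if periods are short. Fix $E_0$, $E_1$ and $r,\lambda>0$, and let

$$\delta=e^{-r\Delta},\qquad \pi=1-e^{-\lambda\Delta},\qquad b=\lambda/r.$$

Reports still cross one link per period. As $\Delta\to0$, the cut-off $p^a$ converges to $p^a_0$, where $c(p^a_0)=1+b$. The belief $p^*_g$ converges to the efficient cut-off $p^n_0$ of KRC, where $c(p^n_0)=1+nb$.

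**Proposition 5.** *Fix a connected network, any prior $p$, and $0<\bar q<\min\{p,p^a_0\}$. There is $\Delta_0>0$ such that for all $\Delta<\Delta_0$, $q\le\bar q$ and $\gamma\in[0,1]$, the following are equivalent:*

*(i) $(q,\gamma)$ is the outcome of a Nash equilibrium;*

*(ii) $(q,\gamma)$ is the outcome of a PBE;*

*(iii) $q\ge q_g(\gamma)$.*

*In particular, if $p>p^n_0$, the lowest equilibrium final belief equals $p^*_g$ for all small $\Delta$.*

The statement is exact at each small $\Delta$, so it ranks networks even though their values of $p^*_g$ have a common limit.

In the equilibrium we construct, all agents work at full intensity until the belief is somewhat below $p^a$, and then taper off. A deviation triggers a pause, after which work resumes unless beliefs are already low. This is a stick-and-carrot scheme in the spirit of Abreu (1986) and Hörner, Klein and Rady (2022). The additional difficulty is that agents learn of deviations at different times and may temporarily disagree about the phase of play.

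## 6 Network Design and Welfare Analysis

### 6.1 Comparing frontiers

**Proposition 6.** *Let $\gamma\in(0,1]$.*

*(i) Adding a link to a connected network strictly lowers $q_g(\gamma)$.*

*(ii) Suppose $g$ minimizes $q_g(\gamma)$ among connected networks with given numbers of agents and links. Then the agents can be ordered so that agent 1 is linked to everyone and $N_j\setminus\{i\}\subset N_i$ whenever $i<j$.*

The complete network therefore has the best frontier of all, and the star has the best frontier among trees. Wherever Proposition 4 or 5 applies, a designer who can select the equilibrium gains no accuracy by slowing down communication.

### 6.2 Welfare in large networks

Let $W(g)$ be the supremum of the average payoff over Nash equilibria. Let $\underline n_k$ and $\overline n_k$ be the smallest and the largest number of agents within distance $k$ of an agent, counting herself. For a sequence $x=(x_k)$ put

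$$F(x)=pE_1(1-\delta)\sum_{k\ge1}\delta^k\big(1-n^{-x_k/n}\big).$$

**Proposition 7.** *Fix $\delta,\pi,E_0,E_1$ and $p<p^a$. There is a sequence $\varepsilon_n\to0$ such that every connected network with $n$ agents satisfies*

$$F(\underline n)-\varepsilon_n\;\le\; W(g)\;\le\; F(\overline n).$$

If all positions are symmetric, then $\underline n=\overline n$ and welfare is determined up to a vanishing error. For $p<p^a$, no path yields more than $\delta pE_1$, the payoff from learning the state for free after one period.

**Corollary 2.** *Let $p<p^a$ and consider connected networks with $n\to\infty$.*

*(i) If they are regular of degree $k_n$, then $W\to\delta pE_1$ if and only if $k_n\log n/n\to\infty$.*

*(ii) If their maximal degree is $n^{o(1)}$, then $W\to0$.*

The reason for (ii) is that every failure eventually reaches everyone. Since beliefs must stay above $p^*_g$, total effort on the path is at most of order $\log n$. In a sparse network, most agents are far from where this effort takes place.

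Proposition 6 should thus not be read as saying that links always raise welfare. If $p$ exceeds the cut-off $p^*_g$ of a single pair, isolated pairs can earn a positive payoff that does not depend on $n$. Joining them into one large ring destroys it.

### 6.3 Numerical example

Take the parameters of Wuggenig's figures: $\pi=0.2$, $\delta=0.9$, $n=12$ and $E_1=-E_0=1$. Then $p^a\approx0.263$, and (4) gives the following values.

| Network | Links | $\rho_g(1)$ | $p^*_g$ |
|---|---|---|---|
| Complete | 66 | 9.90 | 0.046 |
| Star | 11 | 8.36 | 0.053 |
| Ring | 12 | 6.48 | 0.065 |

All three networks sustain experimentation far below $p^a$. The star comes close to the complete network with one sixth of its links.

## 7 Discussion

Delay has two effects on accuracy. It lets experimentation overshoot a cut-off, as Wuggenig (2015) shows, and it weakens the incentives that carry experimentation past that cut-off. We have determined the second effect on every connected network. It alone decides the best attainable accuracy when the prior is below $p^a$. The same is true for every prior above the efficient cut-off when periods are short.

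The results have three limitations. First, for optimistic priors and long periods we have only the necessary conditions of Proposition 3. Overshooting can be large in that case, and sparse networks may be more accurate. Second, we consider pure strategies and describe what some equilibrium can achieve. Below $p^a$, not experimenting at all remains an equilibrium. Third, the constructions require that arbitrarily small efforts can be exerted and observed. How the frontier changes when effort is observed with noise is an open question.

## A Appendix

We use two consequences of (2) throughout. If $i$ changes her efforts from period $t$ on, then by induction on time no agent $j$ acts differently before period $t+d_{ij}$. And from period $t+d_{ij}$ on, $j$ knows everything that $i$ knew in period $t$.

**Proof of Lemma 1.** In state 0 the path is followed, which contributes $(1-p)E_0\phi_i(t)=-pE_1c\,\phi_i(t)$ in period $t$.

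In state 1, generate outcomes by independent uniform variables $\xi_j(s)$, with a breakthrough when $\xi_j(s)$ is below $\pi$ times the effort exerted. Call $(j,s)$ *lucky* if $\xi_j(s)<\pi\phi_j(s)$. If $C_i(t)$ contains no lucky pair, then by (2) and induction all efforts in it are those of the path, and all fail. If it contains one, the same argument shows that an earliest lucky pair is a breakthrough. So $i$ is uninformed with probability $S_i(t)$, and she then exerts $\phi_i(t)$. This gives (3). ■

The same argument applies at any information set of an uninformed agent in period $t$. Her beliefs and her continuation strategy determine an *anticipated path*. Her continuation payoff is a fixed positive multiple of the sum in (3) from $t$ on. Note also that $u_i$ is nondecreasing in the efforts of others.

For a path $\phi$, define

$$y_i(t)=\sum_{s\ge t}\delta^{s-t}\phi_i(s),\qquad z_i(t)=\sum_{j\ne i}\delta^{2d_{ij}-1}y_j(t+d_{ij}).$$

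**Proof of Proposition 1.** Use $S_i(t)\le1$ and $1-S_i(t)\le\sum_{(j,s)\in C_i(t)}\pi\phi_j(s)$ in (3). This gives

$$\frac{u_i(\phi)}{1-\delta}\le(1+\beta-c)\,y_i(1)+\beta\sum_{j\ne i}\delta^{d_{ij}-1}y_j(1).$$

Let $v$ be the Perron vector of $M_g(1/\delta)$. By symmetry of the matrix,

$$\sum_iv_iu_i(\phi)\le(1-\delta)\big[1+\beta+\beta\rho_g(1/\delta)-c\big]\sum_iv_iy_i(1).$$

So positive payoffs require the bracket to be positive, that is, $p>q_g(1/\delta)$. Conversely, let efforts be $\varepsilon v$ in period 1 and zero afterwards. The first inequality is then an equality up to $O(\varepsilon^2)$, and its right-hand side is $\varepsilon v_i$ times the bracket. ■

**Lemma 2.** *Let $B=(1+\beta)y_i(t)+\beta z_i(t)$. Then*

$$G_i(t)\le S_i(t)B-c\,y_i(t), \tag{A.1}$$

$$G_i(t)\ge S_\infty B-c\,y_i(t)+\sum_{s\ge t}\delta^{s-t}\phi_i(s)\big(S(s)-S_\infty\big). \tag{A.2}$$

*If the efforts of the others are held fixed, the efforts of $i$ from period $t$ on add at most*

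$$(1-\delta)\delta^{t-1}\big[(1+\beta)S_i(t)-c\big]y_i(t) \tag{A.3}$$

*to $u_i$.*

**Proof.** Let $\tilde S_i$ refer to the path $\phi^{i,t}$. By (3),

$$G_i(t)=\sum_{s\ge t}\delta^{s-t}\big[\tilde S_i(s)-S_i(s)+\phi_i(s)(S_i(s)-c)\big].$$

Let $A(s)$ be $\pi$ times the sum of the deleted efforts in $C_i(s)$. The ratio $S_i(s)/\tilde S_i(s)$ is the product of the corresponding failure probabilities, so it lies between $1-A(s)$ and $1/(1+A(s))$. Since $\tilde S_i(s)\le\tilde S_i(t)=S_i(t)$, we obtain

$$S_\infty A(s)\le\tilde S_i(s)-S_i(s)\le S_i(t)A(s).$$

A deleted effort $\phi_j(s')$ enters $A(s)$ for all $s\ge s'+\ell_{ij}$. Hence

$$\sum_{s\ge t}\delta^{s-t}A(s)=\frac{\pi}{1-\delta}\Big[\delta y_i(t)+\sum_{j\ne i}\delta^{2d_{ij}}y_j(t+d_{ij})\Big]=\beta y_i(t)+\beta z_i(t).$$

Together with $S(s)\le S_i(s)\le S_i(t)$, this proves (A.1) and (A.2). If only the efforts of $i$ are deleted, the same calculation without $z_i(t)$ gives (A.3). ■

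**Proof of Proposition 2.** In a Nash equilibrium, agent $i$ earns at most $pE_1u_i(\phi)$. Suppose she exerts no effort from period $t$ on while uninformed, and full effort whenever informed. The resulting path agrees with $\phi^{i,t}$, except that others may exert additional effort. She thus earns at least $pE_1u_i(\phi^{i,t})$, which implies $G_i(t)\ge0$.

Conversely, let $p\le p^a$ and suppose all $G_i(t)\ge0$. Let informed agents exert full effort, which is optimal. Let an uninformed agent follow $\phi$ if all efforts she has observed agree with $\phi$, and exert no effort otherwise. As $c\ge1+\beta$, expression (A.3) is nonpositive. So against fixed efforts of the others, zero effort is optimal for an uninformed agent.

If she knows of a departure from $\phi$, then everyone who observes her current or future efforts knows of it too. She cannot influence the efforts of the others, so zero effort is optimal.

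If she knows of none, she anticipates $\phi$. Suppose she first departs from it in period $t'$. Each $j\neq i$ then stops exactly from period $t'+d_{ij}$ on, whatever she does later. Her payoff is therefore at most that from $\phi^{i,t'}$, which is at most that from $\phi$. ■

**Proof of Proposition 3.** (a) Suppose $q<q_g(\gamma)$, that is, $c>S_\infty[1+\beta+\beta\rho_g(\gamma)]$. Choose $\gamma'\in(\gamma,1]$ if $\gamma<1$, and $\gamma'=1$ otherwise, together with $\bar S>S_\infty$, such that

$$c>\bar S\,[1+\beta+\beta\rho_g(\gamma')].$$

Choose $t_0$ such that $S_i(t)\le\bar S$ for all $i$ and $t\ge t_0$. For these $t$, Proposition 2 and (A.1) give

$$y_i(t)\le K z_i(t),\qquad\text{where } K=\frac{\beta\bar S}{c-(1+\beta)\bar S}\ \text{ and }\ K\rho_g(\gamma')<1.$$

Let $v$ be the Perron vector of $M_g(\gamma')$, and let $Y$ be the supremum of $y_i(t)/(v_i\gamma'^{\,t})$ over all $i$ and $t\ge t_0$. By the choice of $\gamma'$, efforts are $O(\gamma'^{\,t})$, so $Y$ is finite. For $t\ge t_0$,

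$$z_i(t)\le Y\gamma'^{\,t}\sum_{j\ne i}\delta^{2d_{ij}-1}\gamma'^{\,d_{ij}}v_j=Y\rho_g(\gamma')\,v_i\gamma'^{\,t}.$$

Hence $Y\le K\rho_g(\gamma')Y$, and so $Y=0$. Then all effort ends by period $t_0$, a contradiction.

(b) Let $i$ work in the last active period $t$. Then $z_i(t)=0<y_i(t)$, and (A.1) gives $(1+\beta)S_i(t)\ge c$, that is, $p_i(t)\ge p^a$. At most $nD$ pairs $(j,s)$ with $s\le t$ lie outside $C_i(t)$. Thus $S_\infty\ge S_i(t)(1-\pi)^{nD}$, which gives the bound on $c(q)$. ■

The next lemma provides the paths that attain the frontier.

**Lemma 3.** *Let $\gamma\in(0,1]$ and $q_g(\gamma)\le q<p$. Let $v$ be the Perron vector of $M_g(\gamma)$ with largest entry 1, and let $\kappa=\min\{\gamma/2,\ \pi/(4\beta nD)\}$. For a suitable $R_1>0$, the path*

$$\phi_i(t)=v_ia_t,\qquad a_t=\min\{1,\ (1-\gamma)R_t+\kappa R_t^2\},\qquad R_{t+1}=R_t-a_t$$

*has outcome $(q,\gamma)$ and satisfies*

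$$G_i(t)\ge\frac{S_\infty}{2}\sum_{s\ge t}\delta^{s-t}\phi_i(s)\,\pi R_s>0. \tag{A.4}$$

**Proof.** Write $f(R)=(1-\gamma)R+\kappa R^2$. Since $\kappa<\gamma$, we have $0<\min\{1,f(R)\}<R$ for all $R>0$. So $R_t$ is positive and decreases to zero, and $R_t=\sum_{s\ge t}a_s$. For large $t$ we have $a_t=f(R_t)$ and $R_{t+1}/R_t=\gamma-\kappa R_t\to\gamma$. It follows that $a_t^{1/t}\to\gamma$, both for $\gamma<1$ and for $\gamma=1$.

Each $R_t$ is continuous in $R_1\ge0$. By Dini's theorem, $R_t\to0$ uniformly for $R_1$ in compact sets. Hence $S_\infty$ is continuous in $R_1$. It equals 1 at $R_1=0$ and is at most $e^{-\pi R_1}$, so some $R_1>0$ gives $S_\infty=c/c(q)$.

By convexity, $f(R_{t+1})\ge f(R_t)-f'(R_t)a_t\ge a_t(\gamma-2\kappa R_t)$. The last expression is at most 1, so $a_{t+1}\ge\gamma a_t\max\{0,1-2\kappa R_t/\gamma\}$. As $R_t$ decreases, Bernoulli's inequality gives

$$a_{s+d}\ge\gamma^da_s\,(1-2D\kappa R_s/\gamma)\qquad\text{for }1\le d\le D.$$

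Write $\rho=\rho_g(\gamma)$. Using $M_g(\gamma)v=\rho v$, $\rho\le n\gamma$ and $2\beta nD\kappa\le\pi/2$, we get

$$\beta z_i(t)\ge\beta\rho\,y_i(t)-\frac12\sum_{s\ge t}\delta^{s-t}\phi_i(s)\,\pi R_s.$$

Some agent has $v_j=1$, so $S(s)\ge S_\infty(1+\pi R_s)$. Finally, $q\ge q_g(\gamma)$ means $S_\infty(1+\beta+\beta\rho)\ge c$. Inserting these three inequalities in (A.2) yields (A.4). ■

Since $u_i(\phi^{i,1})\ge0$, this path gives every agent the strictly positive value $u_i(\phi)\ge(1-\delta)G_i(1)$.

**Proof of Proposition 4 and Corollary 1.** Uninformed agents have beliefs of at most $p<p^a$, which excludes case (b) of Proposition 3. So $q_g(\gamma)\le q<p$, and $\gamma>0$ because $q_g(0)=p^a$. Conversely, Lemma 3 and Proposition 2 provide a PBE for each such pair. The corollary follows because $q_g$ is decreasing and $S_\infty=c(p)/c(q)$. ■

**Proof of Proposition 5.** Throughout, $\Delta$ is small. Constants, including those in $O(\cdot)$, do not depend on $\Delta$, $q$, $\gamma$ or the history. Note that $\beta=b+O(\Delta)$ and $c(\bar q)>1+b$.

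Clearly (ii) implies (i). If (i) holds, there is experimentation because $q<p$. Case (b) of Proposition 3 would give $c(\bar q)\le c(q)\le1+b+O(\Delta)$, which is impossible. So (iii) holds.

Now assume (iii). Since $c(\bar q)\le1+\beta+\beta n\gamma$, the rate $\gamma$ is bounded away from zero. If $p<p^a_0$, then $p<p^a$ and Proposition 4 gives (ii). Otherwise $c\le1+b$, and we can fix constants $S^-$ and $S^+$ with

$$\max\Big\{\frac{c}{c(\bar q)},\ \frac{c}{1+nb}\Big\}<S^-<S^+<\frac{c}{1+b}\le1.$$

*Step 1: The final phase.* Define $p^-$ by $c(p^-)=c/S^-$, so that $\bar q<p^-<p^a$. Let $\psi$ be the path of Lemma 3 for the prior $p^-$ and the outcome $(q,\gamma)$. Let $w_i=S^-u_i(\psi)\le1$, where $u_i$ is computed at the prior $p^-$. We claim that $w_i$ is bounded away from zero.

As $\gamma$ is bounded away from zero, $\kappa=\pi/(4\beta nD)$. The eigenvalue equation gives $v_i\ge(\delta^2\gamma)^D/n$, which is also bounded away from zero. The failure probability of $\psi$ is $S^\psi_\infty=c(p^-)/c(q)$. It lies between $1/(1+\beta n)$ and $c(p^-)/c(\bar q)<1$. Since $S^\psi_\infty\ge1-n\pi R_1$, there is a constant $\varepsilon>0$ with $\pi R_1\ge2\varepsilon$.

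For $t-1\le\varepsilon/\pi$ we then have $\pi R_t\ge\varepsilon$. Hence $\kappa R_t^2\ge\varepsilon^2/(4\beta nD\pi)\ge1$ and $a_t=1$. By (A.4),

$$u_i(\psi)\ge(1-\delta)G_i(1)\ge\tfrac12S^\psi_\infty\,v_i\,\varepsilon\,(1-\delta^{\varepsilon/\pi}).$$

The claim follows because $\delta^{\varepsilon/\pi}\to e^{-\varepsilon/b}$.

*Step 2: Campaigns.* For $S\in[S^-,1]$, define the integer $m=m(S)\ge0$ and $h\in[0,1)$ by

$$S(1-\pi)^{nm}(1-\pi h)^n=S^-.$$

In a *campaign from level $S$*, all agents exert effort 1 for $m$ periods, effort $h$ for one period and no effort for $D$ periods. After that they follow $\psi$.

Suppose that all earlier efforts are known to everyone when the campaign starts and have joint failure probability $S$. Let $V_i(S)$ be what the campaign adds to $u_i$, discounted to its first period. The bracket in (3) rises by $S-c$ in each of the first $m$ periods. In the next $D+1$ periods, $S_i(\cdot)=S^-+O(\Delta)$. When $\psi$ starts, all earlier efforts are known. Therefore

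$$V_i(S)=S-c+(c-S^-)\,\delta^m[1-(1-\delta)h]+\delta^{m+D+1}w_i+O(\Delta^2).$$

We have $\delta=(1-\pi)^{1/b}$ and $1-(1-\delta)h=(1-\pi h)^{1/b}+O(\Delta^2)$. With $\mu=1/(nb)$, this gives

$$V_i(S)=H(S)+\delta^{m(S)+D+1}w_i+O(\Delta^2),\qquad H(S)=S-c+(c-S^-)(S^-/S)^{\mu}. \tag{A.5}$$

Now $c>S^-$, $H(S^-)=0$, and $H'(S)\ge1-\mu(c/S^--1)>0$ on $[S^-,1]$. It follows that $V_i=\bar V_i+O(\Delta)$, where

$$\bar V_i(S)=H(S)+(S^-/S)^\mu w_i$$

is uniformly Lipschitz and, by Step 1, bounded away from zero. In particular $V_i>0$.

Direct calculation gives

$$H(S)+bSH'(S)=(1+b)S-c+\Big(1-\frac1n\Big)(c-S^-)(S^-/S)^\mu>(1+b)S-c.$$

For $S\in[S^+,1]$, the inequality $H(S)+xbSH'(S)>x[(1+b)S-c]$ thus holds at $x=1$. It also holds at $x=0$, and hence for all $x\in[0,1]$. By compactness, there are constants $\tau,\zeta>0$ such that

$$e^{-r\tau}\big[H(S)+xbSH'(S)\big]\ge x\big[(1+b)S-c\big]+\zeta \tag{A.6}$$

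for all $S\in[S^+,1]$ and $x\in[0,1]$. Let $T=\lceil\tau/\Delta\rceil$, and take $\Delta$ so small that $T\ge4D$.

*Step 3: Strategies.* We define strategies recursively in time. A *deviation* is an effort that differs from what the strategy prescribes, given the information of the agent who exerts it. By (2), anyone who observes an effort can tell whether it is a deviation.

Informed agents exert full effort. An uninformed agent who knows of no deviation follows the campaign from level 1 that starts in period 1. Otherwise, let $t^*$ be the date of the latest deviation she knows of. She exerts no effort before period $t^*+T$, by which time she knows $S(t^*+D)$. If $S(t^*+D)>S^+$, she follows the campaign from this level that starts in period $t^*+T$. If not, she continues to exert no effort.

If there is no deviation after $t^*$, all agents rest from period $t^*+D$ to period $t^*+T-1$ and agree on what follows. The path of the profile has $S_\infty=S^-S^\psi_\infty=c/c(q)$, so its outcome is $(q,\gamma)$.

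*Step 4: Incentives.* Given her beliefs, an uninformed agent faces a deterministic discounted problem with bounded payoffs. It therefore suffices to check one-shot deviations. Consider agent $i$ in period $t$. There are four cases.

(A) *A campaign has reached $\psi$.* After a deviation, each $j$ stops from period $t+d_{ij}$ on. Nobody resumes, because the level is below $S^+$. These are the incentives of Proposition 2 at the prior $p^-<p^a$. By Lemma 3, the deviation does not pay.

(B) *She knows of a deviation and anticipates $S(t^*+D)\le S^+$.* She is supposed to exert no effort, so a deviation can only lower the level. Everyone who observes it also knows of the deviation at $t^*$ and exerts no further effort either way. The efforts of the others are thus unaffected. As $t>t^*$, we have $S_i(t)\le S^+(1-\pi)^{-2nD}<c/(1+\beta)$. By (A.3), the deviation does not pay.

(C) *She anticipates that a campaign from a level $S>S^+$ will start in $k\ge T/2$ periods.* Here $k\le T-1$ and $S_i(t)=S+O(\Delta)$. Suppose she exerts $x>0$. Everyone learns of this in time to cancel the campaign, and all other efforts of the others are unaffected. The campaign is replaced by one from level $S'=S(1-\pi x)$ that starts in $T$ periods, or by none. By (A.3) and $V_i>0$, her gain in $u_i$, discounted to period $t$, is at most

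$$(1-\delta)x\big[(1+\beta)S_i(t)-c\big]-\delta^{T-1}\big[V_i(S)-\delta V_i(S')\big].$$

Since $m(S')\ge m(S)-1$, the terms in $w_i$ make a nonnegative contribution to $V_i(S)-\delta V_i(S')$. Hence, by (A.5),

$$V_i(S)-\delta V_i(S')\ge H(S)-\delta H(S')-O(\Delta^2)\ge r\Delta\big[H(S)+xbSH'(S)\big]-O(\Delta^2).$$

By (A.6), the gain is at most $-r\zeta\Delta+O(\Delta^2)<0$.

(D) *She anticipates that a campaign will start in $k<T/2$ periods, or a campaign is under way and has not reached $\psi$.* In the latter case put $k=0$. Let $S\in[S^-,1]$ be the anticipated value of $S(t)$. The remainder of a running campaign differs from a new campaign from level $S$ only through reports in transit and a shift of $\psi$ by at most $D+1$ periods. So the continuation value of $u_i$ from conforming, discounted to period $t$, is

$$1-S+\delta^k\bar V_i(S)+O(\Delta).$$

After a deviation, at most $nD$ units of effort are exerted before period $t+T$. The continuation value is then at most

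$$1-S+\delta^T\bar V_i(S)+O(\Delta).$$

Now $\delta^k-\delta^T\ge\delta^{T/2}-\delta^T\to e^{-r\tau/2}-e^{-r\tau}>0$, and $\bar V_i$ is bounded away from zero. So the deviation does not pay.

This proves (ii). For the last statement, choose $\bar q$ strictly between $p^n_0$ and $\min\{p,p^a_0\}$. Since $\rho_g(1)\to n-1$, we have $p^*_g<\bar q$ for small $\Delta$, and the equivalence applies. ■

**Proof of Proposition 6.** Put $x=\delta^2\gamma\in(0,1)$. The off-diagonal entries of $M=M_g(\gamma)$ are $x^{d_{ij}}/\delta$.

(i) A new link lowers no entry of $M$ and raises at least one. Evaluating the Rayleigh quotient at the Perron vector shows that the largest eigenvalue rises strictly.

(ii) We adapt the link-shifting argument familiar from adjacency matrices (see Brualdi and Solheid, 1986). Order the agents so that the Perron vector satisfies $v_1\ge\dots\ge v_n$.

Suppose another network has a matrix $M'$ with $v^\top M'v\ge v^\top Mv$ and $M'v\ne Mv$. Then its largest eigenvalue is strictly larger. Otherwise $v$ would maximize the Rayleigh quotient of $M'$, which would force $M'v=\rho_g(\gamma)v=Mv$. Note also that

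$$\delta\,v^\top Mv\le x^2\sum_{i\ne j}v_iv_j+(x-x^2)\sum_i\sum_{j\in N_i}v_iv_j,$$

with equality for networks of diameter at most 2.

Suppose some agents are not linked to agent 1. Let each of them replace her link to her parent in a shortest-path tree rooted at 1 by a link to 1. The number of links is unchanged, the diameter is now at most 2, and the right-hand side above does not fall. The first coordinate of $Mv$ rises strictly. This contradicts optimality, so agent 1 is linked to everyone.

Now let $i<j$ and $k\in N_j\setminus(N_i\cup\{i\})$. None of $i,j,k$ is agent 1. Replacing the link $kj$ by $ki$ keeps the diameter at most 2, does not lower the quadratic form, and strictly raises coordinate $i$ of $Mv$. This is again a contradiction. ■

**Proof of Proposition 7.** *Upper bound.* We have $c>1+\beta$ and $\rho_g(1)\le n-1$. By Proposition 4, every equilibrium therefore has $S_\infty\ge1/n$. Put $X_j=-\sum_t\log(1-\pi\phi_j(t))$, so that $\sum_jX_j\le\log n$.

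Only agents within distance $k$ of $i$ appear in $C_i(k+1)$, and each $j$ is within distance $k$ of at most $\overline n_k$ agents. By Jensen's inequality,

$$\frac1n\sum_iS_i(k+1)\ge\exp\Big(-\frac1n\sum_i\sum_{j:\,d_{ij}\le k}X_j\Big)\ge n^{-\overline n_k/n}.$$

Since $c>1$ and $S_i(1)=1$, equation (3) gives $u_i\le(1-\delta)\sum_{k\ge1}\delta^k(1-S_i(k+1))$. Hence $W(g)\le F(\overline n)$.

*Lower bound.* Fix an integer $K\ge1$ and $\gamma\in(0,1)$, and put $\omega=(1-\gamma)^2$.

If $\underline n_K<n/(\log n)^2$, then $F(\underline n)\le pE_1(\delta^{K+1}+1/\log n)$. Also $W(g)\ge0$, because no experimentation is an equilibrium.

Otherwise, consider the path $\phi_j(t)=\alpha\gamma^{t-1}$ with $\alpha=\omega\log n/(\pi n)$. For large $n$ it is feasible, and

$$-\log S_\infty\le\frac{n\pi\alpha}{(1-\gamma)(1-\pi\alpha)}\le(1-\gamma/2)\log n.$$

Moreover, $z_i(t)\ge(\underline n_K-1)(\delta^2\gamma)^Ky_i(t)$. Thus $S_\infty\beta z_i(t)/y_i(t)$ is at least a positive constant times $n^{\gamma/2}/(\log n)^2$. This exceeds $c$ for large $n$, uniformly in $g$. By (A.2) and Proposition 2, the path is that of a PBE.

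Counting only first-period efforts gives $S_i(k+1)\le n^{-\omega\underline n_k/n}$. For $y\ge0$ we have $e^{-\omega y}-e^{-y}\le(1-\omega)ye^{-\omega y}\le(1-\omega)/\omega$. By (3),

$$W(g)\ge F(\underline n)-pE_1\big[(1-\omega)/\omega+c\alpha\big].$$

Combining the two cases,

$$\limsup_{n\to\infty}\ \max_g\,\big[F(\underline n)-W(g)\big]\le pE_1\big[\delta^{K+1}+(1-\omega)/\omega\big].$$

Let $K\to\infty$ and $\gamma\to0$. ■

**Proof of Corollary 2.** (i) Here $\underline n_1=\overline n_1=k_n+1$. If $k_n\log n/n\to\infty$, then $n^{-\underline n_k/n}\to0$ uniformly in $k\ge1$, so $F(\underline n)\to\delta pE_1$. Otherwise $n^{-\overline n_1/n}$ is bounded away from zero along a subsequence, on which $F(\overline n)$ stays bounded away from $\delta pE_1$.

(ii) For each fixed $k$ we have $\overline n_k=n^{o(1)}$, so $n^{-\overline n_k/n}\to1$. By dominated convergence, $F(\overline n)\to0$. ■
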